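# Superimposed algorithms at the critical viscosity: a convergence criterion and a square-root threshold for bounded problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The superimposed algorithm for split equilibrium and fixed point problems selects a solution through a variational inequality for $M=B-\sigma f$. Here $B$ is strongly positive with coefficient $\gamma$ and $f$ is $\rho$-Lipschitz. Strong convergence is known when $\sigma\rho<\gamma$. We treat the range $\sigma\rho\le\gamma$, which includes the hierarchical fixed point problem, for self-adjoint $B$ and consistent problems with a bounded constraint set. No error bound is assumed. We find a condition on $M$ that is necessary and sufficient for strong convergence on all such problems. For general $M$, take viscosity weights proportional to $(n+1)^{-a}$, $0<a\le1$, and keep the other parameters constant. Then the weak cluster points always solve the variational inequality if and only if $a<1/2$. In that range the algorithm converges weakly whenever the solution is unique. Finally, no deterministic method based on resolvent evaluations can improve this guarantee to strong convergence, or dispense with uniqueness or boundedness.

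**MSC:** 47H09; 47J25; 49J40; 65K15

**Keywords:** split equilibrium problem; hierarchical fixed point; viscosity approximation; superimposed algorithm

## 1 Introduction

This article asks what remains of viscosity approximation when the viscosity term is no longer strictly contractive. Three problems form the background.

### Problem 1: the split equilibrium and fixed point problem

Let $C\subset H_1$ and $D\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. Let $T:C\to C$ and $S:D\to D$ be nonexpansive, and let $F$ and $G$ be monotone bifunctions on $C$ and $D$. He and Du [1] asked for a point of
$$\Gamma=\{x\in \operatorname{Fix}(T)\cap \operatorname{EP}(F): Ax\in \operatorname{Fix}(S)\cap \operatorname{EP}(G)\}.$$
Zhu, Yao, Liou and Yao [2] solved this problem by the superimposed algorithm
$$x_{n+1}=\alpha_n\sigma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nB\big)TU^F_{\lambda_n}\big(x_n+\delta A^*(SU^G_{\gamma_n}-I)Ax_n\big),\tag{1.1}$$
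in which $U^F_\lambda$ and $U^G_\lambda$ are the resolvents of the bifunctions.

### Problem 2: the viscosity selection problem

Put $M=B-\sigma f$. If $\sigma\rho<\gamma$, then $M$ is strongly monotone, and by [2] the sequence (1.1) converges strongly to the solution of
$$p\in\Gamma,\qquad \langle Mp,y-p\rangle\ge0\quad\forall y\in\Gamma.\tag{1.2}$$
This selection principle goes back to Moudafi [3] and to Marino and Xu [4]. Contractivity has been weakened in several ways, for instance to the Meir–Keeler condition by Suzuki [5]. These are sufficient conditions, and they leave open which viscosities actually give strong convergence. The recent sharp results of [6] concern the resolvent parameters and retain a contraction.

### Problem 3: the hierarchical fixed point problem

At the critical value $\sigma\rho=\gamma$, the operator $M$ need not be strongly monotone. For $B=I$, problem (1.2) is then the hierarchical fixed point problem of Moudafi and Maingé [7].

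Moudafi [8] obtained a solution by a Krasnoselskii–Mann iteration under hypotheses that include, in our notation,
$$\|x_{n+1}-x_n\|=o(\alpha_n).\tag{1.3}$$
This is an assumption about the unknown iterates; see also Yao and Liou [9]. Xu [10] added a further contraction and obtained strong convergence under an error bound. Penalty methods such as [11] tie the parameters to the geometry of the constraint. In finite dimension, convergence of the distance to the solution set is available without such assumptions; see Yamada and Ogura [12] and Cabot [13].

### Special cases

1. If $H_2=D=H_1$, $A=S=I$ and $F=G=0$, then $\Gamma=\operatorname{Fix}(T)$ and the superimposed operator in (1.1) is $TP_C$. We call this the *fixed point case*.
2. If moreover $B=I$ and $\sigma=1$, then (1.1) is the iteration of [8].
3. If $B=I$ and $\sigma f(x)=x-c$, then (1.2) is the minimization of $\langle c,\cdot\rangle$ over $\Gamma$. Thus even a linear objective is critical.

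We study (1.1) for $\sigma\rho\le\gamma$, with $B$ self-adjoint, $C$ bounded and $\Gamma\ne\emptyset$. Theorem 3.4 characterizes the operators $M$ for which it converges strongly on every such problem. Theorem 3.6 derives (1.3) from a condition on the parameters alone, and concludes that all weak cluster points solve (1.2). Theorem 3.7 shows that this conclusion can fail, even for a linear objective with a unique minimizer. For regularly decreasing weights and constant remaining parameters, the exact dividing line is
$$n\alpha_n^2\to\infty .$$
In particular, the customary choice $\alpha_n\sim1/n$ is on the wrong side of it.

Theorem 3.9 shows that the remaining limitations are shared by all deterministic resolvent methods. The closest obstruction known to us is that of Zhang et al. [14], which concerns a prescribed number of first-order steps. Ours rules out convergence itself.

## 2 Preliminaries

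Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $P_C$ be the metric projection.

**Definition 2.1** A mapping $M$ is *$\kappa$-cocoercive*, where $\kappa>0$, if $\langle Mx-My,x-y\rangle\ge\kappa\|Mx-My\|^2$ for all $x,y$. It is *firmly nonexpansive* if this holds with $\kappa=1$, and *nonexpansive* if it is $1$-Lipschitz.

**Definition 2.2** A bounded linear operator $B$ is *strongly positive* with coefficient $\gamma>0$ if $\langle Bx,x\rangle\ge\gamma\|x\|^2$ for all $x$.

Every bifunction $F:C\times C\to\mathbb R$ below has the following properties:

- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous.

We write $\operatorname{EP}(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$.

**Lemma 2.3** ([15, 16]) *For $r>0$ and $x\in H$, exactly one point $z=U^F_rx\in C$ satisfies $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $U_r^F$ is firmly nonexpansive, its fixed point set is $\operatorname{EP}(F)$, and*
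$$\|U^F_rx-U^F_sy\|\le\|x-y\|+|r/s-1|\,\|U^F_sy-y\|.$$

**Lemma 2.4** ([17]) *If $T:C\to H$ is nonexpansive, $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.5** ([18]) *Let $M:H\to H$ be monotone and continuous. A point $p\in C$ satisfies $\langle Mp,y-p\rangle\ge0$ for all $y\in C$ if and only if $\langle My,y-p\rangle\ge0$ for all $y\in C$. Such a point exists if $C$ is bounded.*

**Lemma 2.6** ([17]) *Let $\Omega\subset H$ be nonempty. If $\|x_n-p\|$ is nonincreasing for each $p\in\Omega$, and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly.*

## 3 Main results

Let $B$ be a self-adjoint strongly positive operator on $H_1$ with coefficient $\gamma$. Let $f:H_1\to H_1$ be $\rho$-Lipschitz, and let $\sigma>0$ satisfy
$$\sigma\rho\le\gamma .$$
We define $f$ on all of $H_1$ because the iterates may leave $C$. As before, $M=B-\sigma f$.

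An *admissible problem* is a choice of $H_2,C,D,A,F,G,S,T$ as in Problem 1, together with $\delta>0$, such that $\delta\|A\|^2<1$, $C$ is bounded and $\Gamma\neq\emptyset$. The set $\Gamma$ is closed and convex, so the solution set $\Omega$ of (1.2) is nonempty by Lemma 2.5.

**Algorithm 3.1** Put $a_n=\alpha_n/(1-\beta_n)$ and
$$W_n=TU^F_{\lambda_n}\big(I+\delta A^*(SU^G_{\gamma_n}-I)A\big),\qquad N_n=a_n\sigma f+(I-a_nB)W_n .$$
Starting from $x_0\in H_1$, let
$$x_{n+1}=\Phi_nx_n:=\beta_nx_n+(1-\beta_n)N_nx_n.\tag{3.1}$$

This is (1.1). It can also be written as
$$\Phi_nx=x-(1-\beta_n)(I-a_nB)(x-W_nx)-\alpha_nMx.\tag{3.2}$$
Throughout, $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n,\gamma_n>0$ satisfy the conditions of [2]:

- (C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C3) $\liminf\lambda_n>0$ and $\lambda_{n+1}/\lambda_n\to1$;
- (C4) $\liminf\gamma_n>0$ and $\gamma_{n+1}/\gamma_n\to1$.

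These imply $a_n\|B\|<1$ for large $n$. We assume this inequality for all $n$.

We begin with a residual estimate. Its case $\theta_n\equiv1$ follows from Suzuki's lemma [19]. The general case is the source of the square-root threshold.

**Lemma 3.2** *Let $N_n:H\to H$ be any nonexpansive mappings, let (C2) hold, and suppose that the sequence $x_{n+1}=\beta_nx_n+(1-\beta_n)N_nx_n$ is bounded. Let $\{\theta_n\}$ be a bounded positive sequence with $\theta_{n+1}^{-2}-\theta_n^{-2}\to0$. If*
$$\omega_n:=\|N_{n+1}x_{n+1}-N_nx_{n+1}\|=o(\theta_n^3),$$
*then $\|N_nx_n-x_n\|=o(\theta_n)$.*

*Proof* Choose $t>0$ with $t\le t_j:=1-\beta_j\le1-t$ for all $j$, and let $R=\sup\|x_j\|$. Put
$$e_j=N_jx_j-x_j,\qquad \tilde e_j=N_jx_{j+1}-x_{j+1},\qquad r_j=\|e_j\|.$$
Then $x_{j+1}-x_j=t_je_j$ and $\|e_{j+1}-\tilde e_j\|=\omega_j$. Nonexpansiveness gives $\|\tilde e_j-e_j+t_je_j\|\le t_jr_j$, and hence
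$$\|\tilde e_j\|^2\le r_j^2-(t_j^{-1}-1)\|\tilde e_j-e_j\|^2\le r_j^2-t\|\tilde e_j-e_j\|^2 .$$

Fix $m<n$. Set $k=n-m$, $E=\sum_{i=m}^{n-1}\omega_i$ and $s_j=r_j+\sum_{i=j}^{n-1}\omega_i$. Since $s_{j+1}\le\|\tilde e_j\|+\sum_{i=j}^{n-1}\omega_i$, we have $s_j^2-s_{j+1}^2\ge t\|\tilde e_j-e_j\|^2$. It follows that
$$r_n-E\le r_j\le s_m=r_m+E\quad(m\le j\le n),\qquad \sum_{j=m}^{n-1}\|e_{j+1}-e_j\|\le E+s_m\sqrt{k/t}.$$
Now sum the identity
$$t_jr_j^2=\langle x_{j+1},e_{j+1}\rangle-\langle x_j,e_j\rangle-\langle x_{j+1},e_{j+1}-e_j\rangle$$
over $m\le j<n$. This gives $tk(r_n-E)_+^2\le R(3+\sqrt{k/t})s_m$. Therefore
$$r_n\le E+c_1k^{-1/4}(r_m+E)^{1/2},\tag{3.3}$$
where $c_1$ depends only on $R$ and $t$.

Fix $\Lambda\ge1$ and take $k=\lceil\Lambda\theta_n^{-2}\rceil$. Since $\theta_n^{-2}=o(n)$, we have $m=n-k\to\infty$. Uniformly for $m\le j\le n$,
$$|\theta_j^{-2}-\theta_n^{-2}|=o(k)=o(\theta_n^{-2}).$$
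Thus $\theta_j/\theta_n\to1$ uniformly on this range, and $E=o(\theta_n)$. For $q_n=r_n/\theta_n$, inequality (3.3) becomes
$$q_n\le o(1)+c_1\Lambda^{-1/4}\big((1+o(1))q_m+o(1)\big)^{1/2}.$$
The right side is sublinear in $q_m$, so $\{q_n\}$ is bounded by induction. Taking upper limits gives $\limsup q_n\le c_1^2\Lambda^{-1/2}$. Let $\Lambda\to\infty$. $\square$

**Lemma 3.3** *The operator $M$ is $\kappa$-cocoercive with $\kappa=1/(2\|B\|)$. For every admissible problem the following hold.*

(i) *The mappings $W_n$, $N_n$ and $\Phi_n$ are nonexpansive, and $\{x_n\}$ is bounded.*

(ii) *The quantities $x_{n+1}-x_n$, $x_n-W_nx_n$ and $\operatorname{dist}(Ax_n,D)$ tend to zero. All weak cluster points of $\{x_n\}$ lie in $\Gamma$.*

(iii) *For each $p\in\Gamma$,*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\alpha_n\langle Mx_n,x_n-p\rangle+o(\alpha_n),\tag{3.4}$$
*and consequently*
$$\liminf_{n\to\infty}\langle Mx_n,x_n-p\rangle\le0.\tag{3.5}$$

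*Proof* Let $h=x-y$ and $v=\sigma f(x)-\sigma f(y)$. Then $\langle B^{-1}v,v\rangle\le\gamma\|h\|^2\le\langle Bh,h\rangle$. Hence
$$\|B\|^{-1}\|Bh-v\|^2\le\langle B^{-1}(Bh-v),Bh-v\rangle\le2\langle Bh-v,h\rangle,$$
which is the asserted cocoercivity.

(i) The mapping $I-SU^G_{\gamma_n}$ is $\frac12$-cocoercive and $\delta\|A\|^2<1$, so $W_n$ is nonexpansive. Since $\|I-a_nB\|\le1-a_n\gamma$, so are $N_n$ and $\Phi_n$. As $W_n$ takes values in $C$, we have $\|x_{n+1}\|\le(\beta_n+\alpha_n\gamma)\|x_n\|+O(1)$. Boundedness follows from (C1) and (C2).

(ii) Lemma 2.3 and boundedness give
$$\omega_n=O\big(|a_{n+1}-a_n|+|\lambda_{n+1}/\lambda_n-1|+|\gamma_{n+1}/\gamma_n-1|\big).\tag{3.6}$$
Lemma 3.2 with $\theta_n\equiv1$ yields $N_nx_n-x_n\to0$. Hence $x_{n+1}-x_n\to0$ and $W_nx_n-x_n\to0$.

The next computation follows [2]. Put $z_n=U^G_{\gamma_n}Ax_n$, $y_n=x_n+\delta A^*(Sz_n-Ax_n)$ and $u_n=U^F_{\lambda_n}y_n$. For $p\in\Gamma$, firm nonexpansiveness gives
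$$2\langle Ax_n-Ap,Sz_n-Ax_n\rangle\le-\|z_n-Ax_n\|^2-\|Sz_n-Ax_n\|^2,$$
and therefore
$$\|W_nx_n-p\|^2\le\|x_n-p\|^2-\|u_n-y_n\|^2-\delta\|z_n-Ax_n\|^2-\delta(1-\delta\|A\|^2)\|Sz_n-Ax_n\|^2 .$$
The three subtracted terms must tend to zero. So do $\operatorname{dist}(Ax_n,D)$, $y_n-x_n$, $Tu_n-u_n$ and $Sz_n-z_n$. By Lemma 2.3, (C3) and (C4), the same holds for $U_1^Fy_n-y_n$ and $U^G_1Ax_n-Ax_n$. Lemma 2.4 now places all weak cluster points in $\Gamma$.

(iii) Write $x_{n+1}=w_n-\alpha_nm_n$, where $w_n=\beta_nx_n+(1-\beta_n)W_nx_n$ and $m_n=Mx_n-B(x_n-W_nx_n)$. We have $\|w_n-p\|\le\|x_n-p\|$, $w_n-x_n\to0$ and $m_n-Mx_n\to0$. Expanding the square gives (3.4), and (C1) then gives (3.5). $\square$

The first theorem identifies the exact replacement for the hypothesis $\sigma\rho<\gamma$.

**Theorem 3.4** *Fix $H_1,B,f,\sigma$ and the parameter sequences as above. Algorithm 3.1 converges strongly for every admissible problem and every $x_0$ if and only if $M$ has both of the following properties:*

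- (S0) *every bounded sequence $\{y_k\}$ with $My_k\to0$ has a strongly convergent subsequence;*
- (S1) *if $Mp\neq0$ and $\{y_k\}$ is a bounded sequence with $My_k\to Mp$ and $\langle Mp,y_k-p\rangle\to0$, then $y_k\to p$.*

*In that case the limit solves (1.2).*

*Proof* First, we prove sufficiency. Take $p\in\Omega$.

Suppose that $Mp=0$. By (3.5) and cocoercivity, $\liminf\|Mx_n\|=0$. By (S0), a subsequence converges strongly to some $q\in\Gamma$ with $Mq=0$. Then $q\in\Omega$, and (3.2) shows that every $\Phi_n$ fixes $q$. Thus $\|x_n-q\|$ is nonincreasing, and $x_n\to q$.

Suppose that $Mp\ne0$. We have
$$\langle Mx_n,x_n-p\rangle\ge\kappa\|Mx_n-Mp\|^2+\langle Mp,x_n-p\rangle,$$
and the last term has nonnegative lower limit by Lemma 3.3(ii). Let $\eta>0$. There is $c_2>0$ such that the left side is at least $c_2$ for all large $n$ with $\|x_n-p\|\ge\eta$. Otherwise both terms on the right would tend to zero along a subsequence that stays away from $p$, contrary to (S1). For these $n$, once they are large enough, (3.4) gives
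$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c_2\alpha_n .$$
So the sequence enters the $\eta$-ball about $p$ infinitely often, and eventually its distance to $p$ can increase only from inside that ball. Since $x_{n+1}-x_n\to0$, we get $\limsup\|x_n-p\|\le\eta$. Hence $x_n\to p$.

Next, we prove that (S1) is necessary. Both necessity arguments use only the fixed point case.

Suppose that (S1) fails at $p$. Put $g=Mp\ne0$ and $s_j=2^{-j}$. There are $\eta>0$ and a bounded sequence $\{v_j\}$ such that $v_j=p$ for even $j$, $\|v_j-p\|\ge\eta$ for odd $j$, and
$$\|Mv_j-g\|+|\langle g,v_j-p\rangle|\le s_j^2 .$$
Define
$$z_j=v_j-s_jg,\qquad K_j=\overline{\operatorname{conv}}\{z_i:i\ge j\},\qquad d=\operatorname{diam}K_1 .$$
The sets $K_j$ decrease and contain $p$. Fix $j_0$ with $8s_{j_0}\le\|g\|^2$. For $i>j\ge j_0$ we have $\langle g,z_i-z_j\rangle\ge s_j\|g\|^2/4$. By convexity,
$$\langle g,w-z_j\rangle\ge\frac{s_j\|g\|^2}{4d}\|w-z_j\|\qquad(w\in K_j).$$
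Cocoercivity gives
$$\langle Mw-Mv_j,w-z_j\rangle\ge\kappa\|Mw-Mv_j\|^2-s_j\|g\|\|Mw-Mv_j\|\ge-\frac{s_j^2\|g\|^2}{4\kappa}.$$
Also $\langle Mv_j-g,w-z_j\rangle\ge-s_j^2d$. Adding these three inequalities, we obtain a constant $c_3$, independent of $j$, such that
$$\langle Mw,w-z_j\rangle\ge\frac{s_j\|g\|^2}{4d}\big(\|w-z_j\|-c_3s_j\big)\qquad(w\in K_j).\tag{3.7}$$

Let $C=K_{j_0}$ and fix $x_0$. Define self-mappings of $C$ by
$$T_{j_0}=I,\qquad T_{j+1}=(1-\varepsilon_j)T_j+\varepsilon_jP_{K_{j+1}},$$
with $\varepsilon_j\in(0,1)$ to be chosen inductively. Each $T_j$ is a convex combination of the $P_{K_i}$, $j_0\le i\le j$, with positive weights. For these $i$ we have $\langle x-P_{K_i}x,x-P_{K_j}x\rangle\ge\|x-P_{K_i}x\|^2$. Hence $\|x-T_jx\|$ dominates a positive multiple of $\operatorname{dist}(x,K_j)$, and $\operatorname{Fix}(T_j)=K_j$.

Let $\{x_n^{(j)}\}$ be the sequence generated with $T_j$. Lemma 3.3(ii) gives $\operatorname{dist}(x_n^{(j)},K_j)\to0$. Apply (3.5) at the point $z_j$, and (3.7) to the projections of $x_n^{(j)}$ onto $K_j$. We obtain $\liminf_n\|x^{(j)}_n-z_j\|\le c_3s_j$. Choose a positive integer $n_j$, larger than those already chosen, with
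$$\|x_{n_j}^{(j)}-z_j\|\le(c_3+1)s_j,$$
and set $\varepsilon_j=s_j/n_j$.

The mappings $T_j$ converge uniformly to a nonexpansive $T:C\to C$ with $Tp=p$, and $\sup_C\|T-T_j\|\le2ds_j/n_j$. Since the steps are nonexpansive, the sequence generated with $T$ satisfies $\|x_{n_j}-x^{(j)}_{n_j}\|\le2ds_j$. Therefore
$$x_{n_j}-v_j\to0,\tag{3.8}$$
and $\{x_n\}$ does not converge strongly.

Finally, we prove that (S0) is necessary. We use a path through successive orthogonal directions, an idea from the examples of Genel and Lindenstrauss [20] and Hundal [21].

If (S0) fails, there is a sequence $y_k\rightharpoonup p$ with $My_k\to0$ and $\|y_k-p\|\to\ell>0$. Cocoercivity gives $Mp=0$. By (3.2), we may move the origin to $p$. Orthogonalizing a subsequence, we find mutually orthogonal vectors $e_k$ of norm $\ell$ with $Me_k\to0$.

If $z=\sum t_iv_i$ is a convex combination, then
$$\kappa\sum t_i\|Mz-Mv_i\|^2\le\sum t_i\langle Mz-Mv_i,z-v_i\rangle=-\sum t_i\langle Mv_i,z-v_i\rangle .$$
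So, by passing to a subsequence of $\{e_k\}$, we can make the supremum of $\|M\|$ on $\Delta_k=\operatorname{conv}\{0,e_k,e_{k+1}\}$ smaller than any prescribed positive sequence.

Divide the quarter circle from $e_k$ to $e_{k+1}$ into $2^k$ equal arcs, for $k=1,2,\dots$. Starting from $b_0=e_1/2$, project successively onto the lines through the endpoints of these arcs. This produces points $b_1,b_2,\dots$ with
$$\|b_j\|\downarrow r=\frac\ell2\prod_{k\ge1}\big(\cos(\pi2^{-k-1})\big)^{2^k}>0.$$
Each segment $[b_{j-1},b_j]$ lies in the corresponding triangle $\Delta_k$. Put $E_j=\{x:\langle b_{j-1}-b_j,x\rangle\le0\}$. Then $P_{E_j}$ maps this segment to $b_j$.

If $b_j$ has direction $\cos\phi\,e_k+\sin\phi\,e_{k+1}$ with $0<\phi\le\pi/2$, then $b_{j-1}-b_j$ has direction $\sin\phi\,e_k-\cos\phi\,e_{k+1}$. It follows that $b_i\in E_j$ whenever $i\ge j$.

Let $0<\eta<1/2$ and $\eta_j=2^{-j}\eta$. Choose $1\le n_0<n_1<\cdots$ successively, setting $\varepsilon_{j+1}=\eta_j/n_j$, so that
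$$a_n\le\eta_j\quad(n\ge n_j),\qquad \prod_{n_{j-1}\le n<n_j}\big(1-(1-\beta_n)\varepsilon_j\big)\le\eta_j\quad(j\ge1).$$
These choices do not involve the vectors $e_k$. We may therefore assume that $\|M\|\le\eta_j/n_j$ on $[b_{j-1},b_j]$. On the ball $C$ of radius $\ell$ about $0$, define
$$T=\Big(1-\sum_j\varepsilon_j\Big)I+\sum_j\varepsilon_jP_{E_j}.$$
This mapping is nonexpansive and fixes $0$.

Put $z_n=b_0$ for $n<n_0$, and
$$z_n=b_j+\prod_{n_{j-1}\le i<n}\big(1-(1-\beta_i)\varepsilon_j\big)\,(b_{j-1}-b_j)\qquad(n_{j-1}\le n<n_j).$$
In the $j$th block, $z_n\in E_i$ for $i<j$. Hence $z_n-Tz_n=\varepsilon_j(z_n-b_j)+\zeta_n$ with $\|\zeta_n\|\le2\ell\eta_j/n_j$. With $h_n=(1-\beta_n)\varepsilon_j(z_n-b_j)$, formula (3.2) reads
$$\Phi_nz_n=(z_n-h_n)+a_nBh_n-(1-\beta_n)(I-a_nB)\zeta_n-\alpha_nMz_n .$$
Here $z_n-h_n=z_{n+1}$, except for an error of at most $\ell\eta_j$ at the last step of the block. The norms $\|h_n\|$ sum to at most $\ell$ over the block. So the block contributes at most $(3\ell+2\ell\|B\|+1)\eta_j$ to $\sum_n\|\Phi_nz_n-z_{n+1}\|$. The indices $n<n_0$ contribute at most $(2\ell+1)\eta$.

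Take $\eta$ so small that the total is below $r/2$, and let $x_0=b_0$. Nonexpansiveness gives $\|x_n-z_n\|<r/2$ for all $n$. The sequence $\{z_n\}$ contains infinitely many mutually orthogonal vectors of norm at least $r$. Hence $\{x_n\}$ is not Cauchy. $\square$

**Remark 3.5** Condition (S0) is a demicompactness condition in the sense of Petryshyn [22]. Both conditions hold when $M$ is injective with uniformly continuous inverse, which covers $\sigma\rho<\gamma$. They also hold for $B=I$, $\sigma=1$ and $f=I-P_K$, where $K$ is the closed unit ball, although this $f$ is isometric along each ray outside $K$. The sufficiency proof uses the boundedness of $C$ only to know that $\{x_n\}$ is bounded and $\Omega\ne\emptyset$.

We now drop all further assumptions on $M$.

**Theorem 3.6** *Suppose in addition that*

- (C5) $|a_{n+1}-a_n|+|\lambda_{n+1}/\lambda_n-1|+|\gamma_{n+1}/\gamma_n-1|=o(a_n^3)$.

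*Then, for every admissible problem, $\|x_{n+1}-x_n\|=o(\alpha_n)$ and every weak cluster point of $\{x_n\}$ solves (1.2). In particular, $x_n\rightharpoonup p$ if $\Omega=\{p\}$.*

*Moreover, $\{x_n\}$ converges weakly for every admissible problem and every $x_0$ if and only if*

- (W) *$Mp=Mq\ne0$ and $\langle Mp,q-p\rangle=0$ together imply $p=q$.*

*Proof* Condition (C5) gives $a_{n+1}^{-2}-a_n^{-2}\to0$. By (3.6), it also gives $\omega_n=o(a_n^3)$. Lemma 3.2 with $\theta_n=a_n$ yields $\|x_{n+1}-x_n\|=o(\alpha_n)$. Dividing (3.4) by $\alpha_n$ and using monotonicity, we obtain
$$\limsup\langle My,x_n-y\rangle\le\limsup\langle Mx_n,x_n-y\rangle\le0\qquad(y\in\Gamma).$$
By Lemmas 3.3(ii) and 2.5, all weak cluster points belong to $\Omega$.

Let $p,q\in\Omega$. Adding their variational inequalities and using cocoercivity gives $Mp=Mq$, and then $\langle Mp,q-p\rangle=0$. Under (W), therefore, either $\Omega$ is a singleton or $M$ vanishes on $\Omega$. In the second case every $\Phi_n$ fixes $\Omega$ pointwise, and Lemma 2.6 applies.

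If (W) fails for some $p\ne q$, use the construction leading to (3.8) with $v_j=q$ for odd $j$. Both $p$ and $q$ are then strong cluster points. $\square$

Condition (C5) forces $n\alpha_n^2\to\infty$. The next theorem shows that this is essential. In its proof, a very small component of the objective launches a wave of fixed norm. After $N$ steps the wave front has width about $\sqrt N$ and meets the constraint $Ax\in D$. During the collision the objective can move the iterate only by about $\sqrt N\alpha_N$, which is too little to hold it near the minimizer.

**Theorem 3.7** *Let $\beta_n\equiv\beta\in(0,1)$. Let $\{\alpha_n\}\subset(0,1-\beta)$ be nonincreasing and satisfy (C1), and suppose that*
$$\liminf_{n\to\infty}n\alpha_n^2<\infty .$$
*Then there is an admissible problem in a separable Hilbert space, with $B=I$ and $\sigma f(x)=x-c$, such that $\Omega=\{0\}$ and the sequence starting at $x_0=0$ has both $0$ and a nonzero point as weak cluster points.*

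*Proof* Let $H_1=H_2=\mathbb R\times\ell^2(\mathbb Z)$. For $y\in\ell^2(\mathbb Z)$, denote by $y^+$ and $y^-$ its restrictions to $\{i\ge1\}$ and $\{i\le0\}$. Let $L$ be the shift $(Ly)(i)=y(i-1)$. Take $A=S=I$, $F=G=0$, $\delta\in(0,1)$ and
$$T(u,y)=(u,Ly),\qquad D=\{(u,y):\|y^+\|\le u\},\qquad c=(1,-g).$$
The vector $g=g^-$ and a ball $C$ about $0$ will be chosen below. We have $\Gamma=\{(u,0)\in C:u\ge0\}$, so $\Omega=\{0\}$.

Put $\tau_j=1-\beta-\alpha_j\ge\tau_0>0$ and $L_j=(1-\tau_j)I+\tau_jL$. We first run the iteration without the projection $U^F_{\lambda_j}=P_C$. Write $x_j=(u_j,y_j)$, $x_j-P_Dx_j=(-\mu_j,\nu_j)$ and $d_j=\operatorname{dist}(x_j,D)$. Then
$$u_{j+1}=u_j+\delta\tau_j\mu_j-\alpha_j,\qquad y_{j+1}=L_jy_j-\delta\tau_jL\nu_j+\alpha_jg.\tag{3.9}$$
The vector $(-\mu_j,\nu_j)$ lies in the polar cone of $D$, and the function $\|y^+\|-u$ is $2$-Lipschitz. Hence
$$\nu_j=\nu_j^+,\qquad\|\nu_j\|\le\mu_j,\qquad0\le\|y_j^+\|\le u_j+2d_j.\tag{3.10}$$

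First, we construct a single wave. Fix a positive integer $\Lambda$ with $\sum_{i\ge0}(\Lambda+\tau_0i)^{-2}\le1/4$. Let $N$ range over an infinite set of large integers on which $N\alpha_N^2$ is bounded. Put
$$\ell=\lceil\sqrt N\rceil,\qquad s=(\Lambda+4)\ell,\qquad n=N+\lceil2s/\tau_0\rceil,\qquad\Sigma=\sum_{j<\ell}\alpha_j .$$
We may assume $n\le2N$. There is a constant $b$, independent of $N$, with
$$\sum_{N\le j<n}\alpha_j\le(n-N)\alpha_N\le b.\tag{3.11}$$
Set $R=4\sqrt{\Lambda+4}\,(3+2b)$.

Let $\xi_j$ be independent Bernoulli variables with means $\tau_j$, and put $X_j=\xi_{j+1}+\dots+\xi_{n-1}$. Then
$$L_{n-1}\cdots L_{j+1}=\mathbb E L^{X_j},\qquad\operatorname{Var}X_j\le\ell^2,\qquad\tau_0j\le\mathbb EX_0-\mathbb EX_j\le j .$$
With $q=\lceil\mathbb EX_0\rceil$, define
$$h(i)=\Big(1-\frac{|i+q|}{4\ell}\Big)_+,\qquad\eta=\frac{R\sqrt\ell}{\Sigma},\qquad g_N=\eta(L-I)h .$$
For large $N$, the finite support of $g_N$ lies in $\{i\le0\}$, because $q\ge\tau_0(N-1)$. Also $\|h\|\le3\sqrt\ell$, and $\|g_N\|\le R/\Sigma\to0$ as $N\to\infty$.

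Let $Y_0=0$ and $Y_{j+1}=L_jY_j+\alpha_jg_N$. Let $e=s^{-1/2}\mathbf 1_{\{1,\dots,s\}}$. We claim that
$$\sup_j\|Y_j\|\le7R/\tau_0,\qquad\lim_{j\to\infty}Y_j^-=0,\qquad\langle Y_n,e\rangle\ge3+2b.\tag{3.12}$$

For $j\le\ell$ we have $\|Y_j\|\le\Sigma\|g_N\|\le R$. The numbers $\theta_j=\alpha_j/\tau_j$ are nonincreasing, and
$$Y_{j+1}+\theta_j\eta h=L_j(Y_j+\theta_j\eta h).$$
Telescoping gives $\|Y_j\|\le R+2\theta_\ell\eta\|h\|$ for $j\ge\ell$. Since $\theta_\ell\le\Sigma/(\tau_0\ell)$, the first claim follows.

The vectors $Y_j^-$ are supported in a fixed finite interval with right endpoint $0$. There the map $y\mapsto(L_jy)^-$ has norm at most $1-\tau_0/2$ for the norm $\sum_i2^{-i}|y(i)|$. As $\alpha_j\to0$, the second claim follows.

For the third claim, write $Y_n=\eta(L-I)Z$, where $Z(i)=\sum_{j<n}\alpha_j\mathbb E\,h(i-X_j)$. If $j<\ell$, then $\mathbb E|X_j-q|\le2\ell$. Thus $Z(0)\ge\Sigma/2$. If $h(s-X_j)>0$, then $X_j-\mathbb EX_j>\Lambda\ell+\tau_0j$. Apply Chebyshev's inequality, group the indices into blocks of length $\ell$, and use the monotonicity of $\{\alpha_j\}$:
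$$Z(s)\le\sum_{j<n}\frac{\alpha_j\ell^2}{(\Lambda\ell+\tau_0j)^2}\le\Sigma\sum_{i\ge0}(\Lambda+\tau_0i)^{-2}\le\frac\Sigma4 .$$
Therefore $\langle Y_n,e\rangle=\eta s^{-1/2}(Z(0)-Z(s))\ge R/(4\sqrt{\Lambda+4})$. This proves (3.12).

Next, we add widely separated waves. Let $t_1=1$. Given $t_k$, choose $N_k\ge t_k$ as above with $t_k\|g_{N_k}\|\le2^{-k}$, and denote the corresponding wave by $Y^{(k)}$. By (3.12), we can choose $t_{k+1}>N_k$ so that
$$\|(Y_j^{(k)})^-\|\le2^{-k}\qquad\text{for all } j\notin[t_k,t_{k+1}).$$
Put $g=\sum_kg_{N_k}$, so that $\|g\|\le1$. The shift moves entries only to the right. Hence (3.9) and (3.10) give $y_j^-=\sum_k(Y^{(k)}_j)^-$, and so
$$\sup_j\|y_j^-\|\le1+7R/\tau_0,\qquad\|(y_{N_k}-Y^{(k)}_{N_k})^-\|\le1.\tag{3.13}$$

Now we show that $\{x_j\}$ is bounded. Since $D$ is a cone, $\|x_j-\delta(x_j-P_Dx_j)\|^2\le\|x_j\|^2-\delta d_j^2$. By (3.9) and (3.13), there is a constant $R'$ with $\langle c,x_{j+1}\rangle\ge u_j-R'$. Consequently,
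$$\|x_{j+1}\|^2\le\|x_j\|^2-\tau_0\delta d_j^2+2\alpha_j(R'-u_j).$$
If $\|x_{j+1}\|>\|x_j\|$, then $u_j<R'$ and $\tau_0\delta d_j^2<2(R'+2d_j)$. By (3.10) and (3.13), this confines $x_j$ to a fixed ball. Since always $\|x_{j+1}\|\le\|x_j\|+\|c\|$, the sequence is bounded.

Let $C$ be a ball about $0$ containing the sequence. Then $P_C$ is inactive, so $\{x_j\}$ is generated by Algorithm 3.1. In particular, $d_j\to0$ by Lemma 3.3.

Finally, we examine the $k$th collision. Let $N=N_k$, and let $n,s,e,Y$ be the associated objects. Put
$$e^*=L_N^*\cdots L_{n-1}^*e=\mathbb EL^{-X}e,\qquad X=\xi_N+\dots+\xi_{n-1}.$$
Here $\mathbb EX\ge2s$ and $\operatorname{Var}X=O(s)$. Thus $\|e^*\|\le1$ and $\|(e^*)^+\|\le\mathbb P(X<s)\to0$ as $k\to\infty$. By (3.13) and boundedness, $|\langle y_N-Y_N,e^*\rangle|\le1+o(1)$.

Subtract the recursions for $y_j$ and $Y_j$, and use (3.9)–(3.11):
$$|\langle y_n-Y_n,e\rangle|\le1+o(1)+\sum_{N\le j<n}(\delta\tau_j\mu_j+\alpha_j)\le1+2b+u_n-u_N+o(1).$$
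By (3.10), $u_N\ge-o(1)$ and $\langle y_n,e\rangle\le u_n+o(1)$. Together with (3.12), this gives
$$3+2b\le2u_n+1+2b+o(1).$$
So there is a weak cluster point $(u,0)$ with $u\ge1$. On the other hand, (3.5) gives $\liminf_j\langle c,x_j\rangle\le0$, so $0$ is a weak cluster point too. $\square$

**Corollary 3.8** *Let $\beta_n\equiv\beta$, and let $\lambda_n$ and $\gamma_n$ be constant. Let $\{\alpha_n\}\subset(0,1-\beta)$ satisfy (C1) and $0\le\alpha_n-\alpha_{n+1}=O(\alpha_n/n)$. The following are equivalent, where (i) and (ii) refer to all choices of $H_1,B,f,\sigma$ as above, all admissible problems and all $x_0$:*

(i) *every weak cluster point of $\{x_n\}$ solves (1.2);*

(ii) *$\{x_n\}$ converges weakly whenever (1.2) has exactly one solution;*

(iii) *$n\alpha_n^2\to\infty$.*

*Proof* Condition (iii) gives $\alpha_n-\alpha_{n+1}=o(\alpha_n^3)$, so it implies (i) by Theorem 3.6. Since $\{x_n\}$ is bounded, (i) implies (ii). Theorem 3.7 shows that (ii) implies (iii). $\square$

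For irregular nonincreasing weights, with the other parameters constant, we have shown that $\alpha_{n+1}^{-2}-\alpha_n^{-2}\to0$ is sufficient and that convergence of these differences to zero in Cesàro mean is necessary. We do not decide the cases in between.

Statement (ii) has three restrictions: the convergence is weak, the solution is unique, and $C$ is bounded. We now show that none can be removed by designing another resolvent method.

Consider (1.2) with $M\equiv c$, $\|c\|=1$, and $\Gamma=\operatorname{EP}(F)$, where $F(x,y)=\varphi(y)-\varphi(x)$ for a continuous convex function $\varphi$. A *deterministic resolvent method* knows $C$ and $c$. At step $n\ge1$ it chooses $q_n\in H_1$ and $\lambda_n>0$, receives $U^F_{\lambda_n}q_n$, and outputs $x_n$. Each choice may be an arbitrary function of the answers received so far. This includes anchored, inertial and hybrid projection methods with finitely many evaluations per iteration.

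**Theorem 3.9** *In each of the following settings, every deterministic resolvent method fails on some such problem with $\Omega\neq\emptyset$, in the sense stated.*

(i) *$H_1=\mathbb R^3$ and $C$ is the ball of radius $3$ about $0$. The outputs do not converge to a solution.*

(ii) *$H_1=\ell^2$ and $C$ is the ball of radius $3$ about $0$. The solution is unique, but the outputs do not converge to it strongly.*

(iii) *$H_1=C=\ell^2$. The solution is unique, but the outputs do not converge to it weakly.*

*Proof* We use a resisting oracle in the sense of Nemirovski and Yudin [23]. Complete $c$ to an orthonormal basis $c,\nu,e_1,\dots$. In the three settings let, respectively,
$$v_j=(-1)^je_1,\qquad v_j=e_j,\qquad v_j=\sqrt j\,e_j .$$
Put $z_j=v_j-2^{-j}c$ and $K_j=\overline{\operatorname{conv}}\{z_i:i\ge j\}$.

Each $K_j$ contains $0$. In (iii), this is seen by using weights proportional to $1/i$ on long blocks of large indices. In (ii) and (iii), inspection of coordinates gives $\bigcap K_j=\{0\}$.

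The unique minimizer of $\langle c,\cdot\rangle$ on $K_j$ is $z_j$. Indeed, in convex combinations approaching a minimizer, the weight of $z_j$ tends to $1$ and the remainder tends to $0$ in each coordinate.

Start with $j=1$, $I_0=[0,1]$ and $\varphi_0=0$. When $(q_n,\lambda_n)$ is presented, choose a nondegenerate closed interval $I_n\subset I_{n-1}$, of length at most $2^{-n}$, that omits $\langle q_n,\nu\rangle$. Put
$$O_n=K_j+I_n\nu,\qquad\varphi_n=\max\{\varphi_{n-1},\varepsilon_n\operatorname{dist}^2(\cdot,O_n)\}.$$
Here $\varepsilon_n\in(0,1]$ is so small that $\varphi_n=\varphi_{n-1}$ at all earlier answers. Answer with the minimizer $w_n$ of $\lambda_n\varphi_n+\frac12\|\cdot-q_n\|^2$ on $C$. If the resulting output satisfies $\langle x_n,v_j\rangle>\frac12\|v_j\|^2$, increase $j$ by one.

The choice of $\varepsilon_n$ is always possible, because $\varphi_n(w_n)>0$ at every step. To see this, suppose $\varphi_n(w_n)=0$. Then $w_n\in O_n\subset\operatorname{int}C$ and $0\le\varphi_n\le\|\cdot-w_n\|^2$, so $\partial\varphi_n(w_n)=\{0\}$. This forces $q_n=w_n\in O_n$, contrary to the choice of $I_n$.

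Let $\varphi=\sup\varphi_n$ and $\bigcap I_n=\{t\}$. The function $\varphi$ is convex and satisfies $0\le\varphi\le\|\cdot-t\nu\|^2$, so it is continuous. Its set of minimizers is $\Gamma=\bigcap O_n$. Since $\varphi\ge\varphi_n$ with equality at $w_n$, every answer is the true value $U^F_{\lambda_n}q_n$.

Suppose that $j$ is eventually constant. Then the unique solution is $z_j+t\nu$, whose inner product with $v_j$ is $\|v_j\|^2$. But $\langle x_n,v_j\rangle\le\frac12\|v_j\|^2$ for large $n$. So the outputs do not converge to the solution, even weakly.

Suppose that $j\to\infty$. In (i), $\langle x_n,e_1\rangle$ is infinitely often above $1/2$ and infinitely often below $-1/2$. In (ii) and (iii), the unique solution is $t\nu$. In (ii), $\|x_n-t\nu\|>1/2$ infinitely often. In (iii), $\{x_n\}$ is unbounded. $\square$

We close with the hierarchical iteration of [8].

**Algorithm 3.10** Let $C$ be a nonempty bounded closed convex subset of a Hilbert space, and let $f,T:C\to C$ be nonexpansive. Fix $\beta\in(0,1)$ and $0<a\le1$. Starting from $x_0\in C$, let
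$$x_{n+1}=\beta x_n+(1-\beta)\big(a_nf(x_n)+(1-a_n)Tx_n\big),\qquad a_n=(n+2)^{-a}.$$

**Corollary 3.11** *If $a<1/2$, then $\|x_{n+1}-x_n\|=o(a_n)$ and every weak cluster point $p$ of Algorithm 3.10 satisfies $p=P_{\operatorname{Fix}(T)}f(p)$. For each $a\in[1/2,1]$, there are $C,f,T,x_0$ in a separable Hilbert space for which some weak cluster point does not satisfy this equation.*

*Proof* The set $\operatorname{Fix}(T)$ is nonempty by the Browder–Göhde–Kirk theorem [17]. For $a<1/2$, apply Theorem 3.6 in the fixed point case, with $B=I$, $\sigma=1$ and $fP_C$ in place of $f$.

For $a\ge1/2$, take the example of Theorem 3.7 and enlarge $C$ so that it also contains all the points $x_n-c$. Use the superimposed operator of that example as $T$, and let $f(x)=P_C(x-c)$. The sequence is unchanged. At its weak cluster point $p=(u,0)$ with $u\ge1$, the first coordinate of $f(p)$ is at most $u-1$. Hence $\langle f(p)-p,0-p\rangle>0$, although $0\in\operatorname{Fix}(T)$. Therefore $p\ne P_{\operatorname{Fix}(T)}f(p)$. $\square$
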